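# The Douglas-Rachford Method for Spheres in Their Own Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Euclidean projections, the Douglas-Rachford method for a line and an ellipse or a $p$-sphere can be trapped by periodic points. We ask what happens when distance is measured in the norm whose unit sphere the curve is. For the unit sphere and a secant hyperplane of a real normed space with skewness at most $2/\sqrt3$, we prove convergence from every starting point off a single line. This extends Benoist's theorem for the circle, and the constant is best possible. In $L^p$ the conclusion holds for all hyperplanes exactly when $p$ lies in an explicit interval, approximately $[1.148,\,7.756]$. We also show that with Euclidean projections, attractive period 2 points occur for every $p\ge4$. This disproves a conjecture of Borwein, Lindstrom, Sims, Schneider and Skerritt.

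## 1 Introduction and Preliminaries

The method of Douglas and Rachford [6], in the form given to it by Lions and Mercier [11], searches for a point common to two closed sets using only their nearest point maps.

**Definition 1 (Douglas-Rachford method).** Let $P_A,P_B$ be nearest point maps onto $A,B$, and put $R_A=2P_A-I$, $R_B=2P_B-I$. The method iterates $T=\frac12(I+R_BR_A)$.

The convex theory is well developed; see the survey [10]. The model nonconvex problem is a Euclidean sphere and a line. Borwein and Sims [4] proved local convergence for it, Aragón Artacho and Borwein [1] found explicit regions of convergence, and Benoist settled the global question with a Lyapunov function. In the plane his result reads as follows.

**Theorem 2 (Benoist [2]).** *For a circle and a secant line, the iterates converge to a point of intersection unless they start on the perpendicular to the line through the center.*

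Giladi [8] showed that this convergence is robust, and Dao and Tam [5] adapted the Lyapunov function to graphs of functions. All of this work uses Euclidean distance.

Borwein, Lindstrom, Sims, Schneider and Skerritt [3] replaced the circle by an ellipse or by the $p$-sphere $S_p=\{|x|^p+|y|^p=1\}$. They observed attractive periodic points with intricate domains of attraction. But an ellipse, or $S_p$ with $p\geq1$, is itself the unit sphere of a norm. Is the trouble caused by the shape of the curve, or by measuring distance in a different norm?

An ellipse in its own norm is a circle, and Theorem 2 applies. For a $p$-sphere the problem is new, and the answer is governed by the *skewness* of Fitzpatrick and Reznick [7]:
$$s(X)=\sup_{\|x\|=\|y\|=1}\ \lim_{\lambda\to0^+}\frac{\|x+\lambda y\|-\|y+\lambda x\|}{\lambda}.$$
This number lies in $[0,2]$, and among Banach spaces it vanishes only for Hilbert spaces.

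### 1.1 Computation of projections

Let $X$ be a real normed space with unit sphere $S$. Choose $e\in S$ and a functional $\phi$ with $\|\phi\|=\phi(e)=1$, and let
$$H=\{z:\phi(z)=\alpha\},\qquad 0\le\alpha<1.$$
In a reflexive space, every closed hyperplane meeting the open unit ball has this form. In contrast to the Euclidean projection onto $S_p$, both nearest point maps are explicit:
$$P_Sz=z/\|z\|,\qquad P_Hz=z+(\alpha-\phi(z))e .$$
Nearest points are unique when $X$ is strictly convex; otherwise we use these selections. Except in Section 2, $T=\frac12(I+R_HR_S)$ and $z_{n+1}=Tz_n$.

**Theorem 3.** *If $s(X)\le2/\sqrt3$, then for every $z_0\notin\mathbb Re$ the sequence $(z_n)$ converges in norm to a point of $S\cap H$.*

For $1<p<\infty$ put
$$M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}.$$
Conjugate exponents give the same value, and $M_p$ increases continuously and strictly from $0$ to $1$ on $[2,\infty)$. Let $p_*\approx7.756$ solve $M_{p_*}=1/\sqrt3$, and let $p_*'\approx1.148$ be its conjugate.

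**Corollary 4.** *Let $X$ be a real $L^p$ space of dimension at least two, with $1<p<\infty$. The conclusion of Theorem 3 holds for every $H$ if and only if $p_*'\le p\le p_*$. For every other $p$ there is a line in $\ell_p^2$ for which the iterates fail to converge from almost every point of a half-plane.*

In particular, $2/\sqrt3$ cannot be increased. We know of no earlier global convergence theorem for this problem outside Hilbert space.

### 1.2 Notation

Write $z_0=f+y_0e$ with $0\ne f\in\ker\phi$, and set
$$N(t)=\|f+te\|,\qquad v(t)=t/N(t),\qquad h=1-\alpha,\qquad\sigma=2/\sqrt3 .$$
The function $N$ is positive, convex and 1-Lipschitz, and $N(t)\ge|t|$. Hence $v$ is nondecreasing, $N(t)-t$ is nonincreasing, and $t-\alpha N(t)$ increases strictly through a single zero $t_*\ge0$. We often use the following consequence of convexity, and its mirror image.

**(C)** If $t'<t$ and $N(t')<N(t)$, then $N<N(t)$ on $[t',t)$ and $N$ is strictly increasing on $[t,\infty)$.

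The iterates remain in the half-plane $\{xf+ye:x>0\}$, which contains exactly one feasible point, $z_*=(f+t_*e)/N(t_*)$. For $z_n=x_nf+y_ne$ write
$$t_n=y_n/x_n,\quad N_n=N(t_n),\quad v_n=v(t_n),\quad w_n=v_n-\alpha,\quad Y_n=y_n-\alpha,\quad\rho_n=\|z_n\|.$$
Substitution in Definition 1 gives
$$x_{n+1}=1/N_n,\qquad y_{n+1}=y_n-w_n,\qquad t_{n+1}=y_{n+1}N_n.\tag{1}$$
Consequently
$$\rho_n=\frac{N_n}{N_{n-1}},\quad y_n=\rho_nv_n,\quad Y_{n+1}=v_n(\rho_n-1),\quad t_{n+1}=\alpha N_n+t_n(\rho_n-1).\tag{2}$$
Put $d_n=y_{n+1}-v_n$. Since $z_{n+1}=P_Sz_n+d_ne$, we have
$$d_n=Y_{n+1}-w_n=\alpha+v_n(\rho_n-2),\quad t_{n+1}-t_n=d_nN_n,\quad|\rho_{n+1}-1|\le|d_n|.\tag{3}$$
If $t_{n+1}\ge0$ then $d_n\ge-1$, and so
$$t_n,t_{n+1}\ge0\quad\Longrightarrow\quad\rho_{n+1}\le\max\{2,\rho_n-h\}.\tag{4}$$
We also record the identity
$$Y_{n+1}^2-Y_n^2=-2w_nY_{n+1}-w_n^2.\tag{5}$$
An index $n$ is *high* if $t_n>t_*$ (equivalently $w_n>0$), and *low* otherwise.

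## 2 Line and $p$-sphere with Euclidean projections

We first confirm that there is a difficulty to remove. It was conjectured in [3, Section 3] that for $p>2$, and a line parallel to neither axis, there is at most one pair of periodic points and that they repel.

**Proposition 5.** *Let $p\ge4$. For all sufficiently small $m\neq0$, the Euclidean Douglas-Rachford operator for $S_p$ and the line $y=mx$ has a pair of attractive period 2 points.*

*Proof.* In orthonormal coordinates along and across the line, $T(x,y)=(P_1,y-P_2)$, where $(P_1,P_2)$ is the projection of $(x,y)$ onto $S_p$. If $a=(a_1,a_2)\in S_p$ is the projection of $z=(-a_1,a_2/2)$, then $Tz=-z$, and by symmetry $T(-z)=z$.

In the original coordinates take $a=(\xi,g(\xi))$, where $g(\xi)=(1-|\xi|^p)^{1/p}$. The vector $a-z$ is normal to $S_p$ when
$$4(\xi+mg)(1+mg')+(g-m\xi)(g'-m)=0.$$
The implicit function theorem gives a solution $\xi=-\frac34m+o(m)$. As $m\to0$ the point $z$ tends to $(0,\frac12)$. This point has the unique nearest point $(0,1)$, where the curvature vanishes. So for small $m$, $a$ is the projection of $z$, and the projection is $C^1$ near $z$.

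Let $\kappa$ be the curvature at $a$, let $\psi$ be the angle between the tangent there and the line, and put $\chi=(1-\kappa\|z-a\|)^{-1}$. The derivative of the projection is $\chi$ times the orthogonal projection onto the tangent. Hence $T'(z)=T'(-z)$ has trace $1+\chi\cos2\psi$ and determinant $\chi\cos^2\psi$. For small $\psi\neq0$, its eigenvalues lie in the open unit disc exactly when $\kappa\|z-a\|<\sin^2\psi$. Finally,
$$\frac{\kappa\|z-a\|}{\sin^2\psi}\sim\frac{p-1}2\Big(\frac34\Big)^{p-2}|m|^{p-4},$$
which tends to $27/32$ for $p=4$ and to $0$ for $p>4$. ∎

Thus for $4\le p\le p_*$ the Euclidean method can fail on an open set, while the method in the $p$-norm succeeds off a line.

## 3 Skewness and Local Behavior at a Feasible Point

Let $a=(f+te)/N(t)$, where $N'(t)$ exists. For $\lambda>0$ we have $\|e\pm\lambda a\|\ge1\pm\lambda v(t)$ and $\|\pm a+\lambda e\|=1\pm\lambda N'(t)+o(\lambda)$. The hypothesis of Theorem 3 therefore implies
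$$|N'(t)-v(t)|\le\sigma\quad\text{for almost every }t.\tag{6}$$
We use skewness only through (6).

**Lemma 6.** *Assume (6).*

(i) *If $0\le t<t'$ and $r=N(t)/N(t')$, then $t(2r-1)<t'(2-r)$. Equivalently,*
$$v(t)\,r(2r-1)<v(t')(2-r).\tag{7}$$

(ii) *$N(0)\le1.7\,N(t)$ for every $t$.*

*Proof.* (i) Integrate $NN'\ge t-\sigma N$ over $[t,t']$, and bound $\int N$ by the trapezoid rule. With $q=(t+t')/(N(t)+N(t'))$ this gives $N(t)-N(t')\le(\sigma-q)(t'-t)$. Hence
$$\frac{r-1}{r+1}\cdot\frac{t'+t}{t'-t}\le q(\sigma-q)\le\frac13 .$$
Equality throughout would make $N$ affine with $N'=v-\sigma$. Then $v\equiv q=1/\sqrt3$ and $N'=\sqrt3$, which is impossible. The strict inequality rearranges to the claim.

(ii) By symmetry take $t>0$. We have $dv=(1-vN')\,dt/N$ and $-N'\le\min\{1,\sigma-v\}$. Therefore
$$\log\frac{N(0)}{N(t)}\le\int_0^{\sigma-1}\frac{dv}{1+v}+\int_{\sigma-1}^1\frac{(\sigma-v)\,dv}{1+\sigma v-v^2}=\log\big(\sigma\sqrt{1+\sigma}\big)<\log1.7 .\qquad∎$$

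Linearization, as in [4], explains the number $1/3$.

**Proposition 7.** *Let $X$ be a smooth, strictly convex plane, and suppose $\beta:=\alpha N'(t_*)<-1/3$. Then $(z_n)$ fails to converge for almost every starting point in the half-plane containing $z_*$.*

*Proof.* By (1), $T$ is $C^1$ on the half-plane, and $\det T'(z)=v(t)N'(t)/\|z\|$. At $z_*$ the characteristic polynomial is $\lambda^2-2\beta\lambda+\beta$, which has one root below $-1$ and one in $(0,1)$. So $z_*$ is a saddle, and its local stable manifold is a $C^1$ curve. The determinant vanishes only on two rays, so all preimages of this curve are null sets. Any convergent orbit has $w_n\to0$, so it converges to $z_*$ and eventually lies on the curve. ∎

*Proof of Corollary 4, given Theorem 3.* The formula $s(L^p)=2M_p$ is due to Fitzpatrick and Reznick [7]. The upper bound, which is all we need, follows by integrating
$$\big||a||b|^{p-1}-|b||a|^{p-1}\big|\le M_p(|a|^p+|b|^p).$$
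This proves sufficiency.

For necessity it is enough to work in $\ell_p^2$, which $X$ contains isometrically. Let $t$ attain $M_p$, and put $c=(1+t^p)^{1/p}$, $e=(1,t)/c$ and $a=\pm(-t,1)/c$. For one choice of sign, the norming functional $\phi$ of $e$ takes the value $M_p$ at $a$, while that of $a$ takes the value $-M_p$ at $e$. With $\alpha=M_p$ and $z_*=a$ we get $\beta=-M_p^2$. Proposition 7 applies whenever $M_p>1/\sqrt3$. ∎

## 4 Global Behavior

We assume (6) from now on. We first control runs of high indices, then show that excursions into $t<0$ die out, and finally identify the limit set.

### 4.1 High runs

**Lemma 8.** *Let $i$ be low, let $i+1,\dots,k$ be high, and suppose $D:=-Y_{k+1}>0$.*

(i) *If $N_{k-1}\le N_i$, then $t_k\le t_{i+1}$ and $D\le y_{i+1}(N_i/N_k-1)$.*

(ii) *If $N_{k-1}>N_i$, then $D<Y_{i+1}$.*

(iii) *If $N_j<N_k$ for some $i\le j<k$, then $D+w_k\le Y_{j+1}$.*

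*Proof.* The numbers $Y_{i+1},\dots,Y_{k+1}$ decrease strictly. By (2), the sequence $N_i,\dots,N_k$ is therefore unimodal, and $\rho_k<1$. Part (i) follows from $t_k=y_kN_{k-1}$ and $D=y_k(1/\rho_k-1)$.

In (ii) and (iii), unimodality gives $N_n>N_i$ for $i<n<k$. By (C), comparing such a $t_n$ with any of $t_i,\dots,t_k$ is the same as comparing the values of $N$. Let $l$ be the last index in $[i,k)$ with $N_l<N_k$, or $l=i$ if there is none. Then $l\le k-2$, and for $l<n<k$ we have $N_n>N_l$ and $t_n\ge t_k$.

Put $A_n=w_nt_n$, which increases with $t_n$ on high indices. By (2), $w_nY_{n+1}=A_n(1/N_{n-1}-1/N_n)$. We claim that
$$\sum_{n=l+1}^k(A_n-A_k)\Big(\frac1{N_{n-1}}-\frac1{N_n}\Big)\ge0 .$$
To see this, write $A_n-A_k=\int_{A_k}^\infty\mathbf 1[A_n>\lambda]\,d\lambda$. For fixed $\lambda$, a maximal interval $[a,b]$ of indices in $(l,k)$ with $A_n>\lambda$ contributes $1/N_{a-1}-1/N_b$. This is positive, because either $a-1=l$ or $t_{a-1}<t_b$.

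Set $Y=Y_{l+1}$, so that $\sum_{l+1}^kw_n=Y+D\geq w_k$. Summing (5), and using the claim and $w_n\ge w_k$, gives
$$D^2-Y^2\le2w_kv_k(1-N_k/N_l)-w_k(D+Y).\tag{8}$$
Since $N_l<N_{k-1}$, we have $v_k(1-N_k/N_l)<v_k(1-\rho_k)=D$. Thus $(D-Y)(D+Y-w_k)<0$, so $D<Y\le Y_{i+1}$. This is (ii).

In (iii) we have $l\ge j$ and $N_l<N_k$. Then (8) gives $D+w_k\le Y\le Y_{j+1}$. ∎

**Lemma 9.** *In Lemma 8, if $t_i\ge0$ and $\rho_i\le2$, then $t_{k+1}>0$.*

*Proof.* We must show that $D<\alpha$. By (2), $Y_{i+1}\le v_i\le\alpha$, which settles case (ii).

In case (i) put $r=N_i/N_k>1$. Lemma 6(i) and $t_k\le t_{i+1}\le(\alpha+v_i)N_i$ give $v_i(2r-1)<(\alpha+v_i)(2-r)$. That is, $3v_i(r-1)<\alpha(2-r)$. Hence $D\le(\alpha+v_i)(r-1)<\alpha$. ∎

### 4.2 Excursions to the negative side

The next lemma is the main estimate. All decimal bounds in its proof are rounded in the safe direction.

**Lemma 10.** *Suppose $t_0<0$, $t_1,\dots,t_k\ge0$ and $t_{k+1}=-\tau<0$. Then $\tau\le0.97|t_0|$. If moreover $y_1\le\alpha$ and $N(0)\le N_0$, then $\tau\le\alpha|t_0|$.*

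*Proof.* Rescale $f$ so that $N_0=1$, and put $\mu=|t_0|\le1$ and $\gamma=\min\{1+\mu,1.7\}$. Then
$$t_1=y_1\le\alpha+\mu,\qquad N(0)\le\gamma,\qquad\rho_1=N_1\le y_1+N(0).$$
The index $k$ is high, $D=-Y_{k+1}>\alpha$, and
$$\tau=t_k(1-\rho_k)-\alpha N_k=N_k(w_k-v_k\rho_k).\tag{9}$$
Let $i$ be the last low index before $k$, and let $j\ge1$ be the first index with $\rho_j\le2$. By (4), $\rho_n\le2$ for $j\le n\le k$. By Lemma 9, $i<j$.

**Case 1: $j=1$ and $N_{k-1}\le1$.** Here $i=0$. We have $\rho_k\ge N_k$, and $t_k\le t_1\leq\alpha+\mu$ by Lemma 8(i). So
$$\tau\le t_k(1-N_k)-\alpha N_k .$$
If $N_k\ge\frac12$, this is at most $\mu/2$.

Suppose $N_k<\frac12$. From $1\le\mu+N(0)\le\mu+1.7N_k$ we get $1-2N_k\le\mu(1-0.3N_k)$. Using $\alpha\ge t_k-\mu$ and $t_k\le N_k$,
$$\tau\le N_k(1-2N_k+\mu)\le\mu N_k(2-0.3N_k)\le0.925\mu .$$

Under the additional hypotheses of the lemma, $\rho_1<2$ and $Y_1\le0$. Lemma 8(ii) then forces Case 1, and $\tau\le\alpha(1-2N_k)\le\alpha\mu$.

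**The remaining cases.** If $j=1$, then $N_{k-1}>1$, so $\rho_1>1$, and Lemma 8(ii) gives $\alpha<D<Y_1\le\mu$. If $j\ge2$, then $2<\rho_1\le1+\alpha+2\mu$, so $\mu>h/2$.

Either way $N_1>N_0$, so $N$ is strictly increasing on $[t_1,\infty)$. Also $d_n>0$ for $1\le n<j$. Thus $N_0<\dots<N_j$ and $j<k$. Moreover
$$v_k\le v_j.\tag{10}$$
Indeed, otherwise $N_k>N_j$, and Lemma 8(iii) gives $v_k<D+w_k\le Y_{j+1}\le v_j$.

Let $l\in[j,k)$ be the last index with $\rho_l\ge1$; then $\rho_n\ge1$ for $j\le n\le l$. By (C), $d_n\ge0$ for $j\le n<l$, and $d_l<0$. For $l<n<k$ we have $d_n=Y_{n+1}-w_n<0$. So (3) gives
$$\rho_{n+1}\le1+d_n\quad(j\le n<l),\qquad\rho_{n+1}\ge1+d_n\quad(l\le n<k).\tag{11}$$
Put $\epsilon_n=1-v_n$, which is less than $h$ for $j\le n\le k$.

**Case 2: $h\ge\frac12$.** Let $b_n=\rho_n-1$. For $j\le n<l$, (11) says $b_{n+1}\le\alpha-v_n(1-b_n)$. As long as the indices do not exceed $l$, it follows that
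$$b_{j+1}\le\alpha,\qquad b_{j+2}\le\alpha-v_jh\le\alpha\epsilon_j,\qquad b_{n+1}\le\alpha b_n .$$
Hence $N_l\le(1+\alpha)\exp(\alpha\epsilon_j/h)N_j$. Also $w_j/v_j=h-\alpha\epsilon_j/v_j\le h\exp(-\alpha\epsilon_j/h)$. By (9) and (10),
$$\tau\le N_{k-1}\frac{w_k^2}{4v_k}\le N_l\frac{w_j^2}{4v_j}\le\tfrac14h^2(2-h)\,t_j .$$

If $j=1$, then $t_1\le2\mu$, and $\tau\le\mu/2$.

If $j=2$, then (2) gives $t_2\le\alpha+2\alpha^2+5\alpha\mu+2\mu^2$. Since $h/2<\mu\le1$, this yields $ht_2\le(2+5\alpha)\mu$. So
$$\tau\le\tfrac14(1-\alpha^2)(2+5\alpha)\mu\le\tfrac{31}{32}\mu .$$

If $j\ge3$, use $y_1\le1.5$ and $\rho_1\le3.2$ to get
$$2<\rho_2\le2-h+\tfrac38y_1\le2.0625 .$$
This implies $\mu>\frac{11}3h-1$, so $h<\frac6{11}$, and (4) shows that $j=3$. From (2), $t_2\le4.9$, $N_2\le6.6$ and $t_3\le8.51$. On $[\frac12,\frac6{11}]$ we have $h^2(2-h)\le0.45(\frac{11}3h-1)$, by convexity and inspection of the endpoints. Thus $\tau\le0.96\mu$.

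**Case 3: $h<\frac12$.** Here $\mu\ge h/2$ for every $j$. We compare the $\rho_n$ with an arithmetic progression of step $h$, by means of
$$E(x)=h^{x/h}\,\Gamma(1+x/h),\qquad E(x)=xE(x-h).$$
The function $E$ is log-convex, and $E(1-h)=E(1)$. It therefore increases on $[1,\infty)$, is at most $E(1)$ on $[1-h,1]$, and attains its minimum $E_0$ in that interval. There $(\log E)''\le(\pi^2/6-1)/h^2$, so $E(1)\le1.084E_0$.

*The ascent.* For $j\le n\le k$ we have $1+d_n=\rho_n-h+\eta_n$, where $\eta_n=\epsilon_n(2-\rho_n)\geq0$. For $n\le l$ we also have $\eta_n\le h$, so log-convexity gives
$$\rho_nE(1+d_n)\le E(\rho_n)\,\rho_n^{\eta_n/h}.$$
Now $\eta_j\log\rho_j\le\epsilon_j/4$. Since $N(t)-t$ is nonincreasing, for $j<n\le l$ we have $\eta_n\log\rho_n\le\epsilon_n(\rho_n-1)\le\epsilon_{n-1}-\epsilon_n$. Multiplying and using (11),
$$\rho_j\cdots\rho_l\le\frac{E(\rho_j)}{E_0}\exp\Big(\frac{5\epsilon_j}{4h}\Big).$$

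*The descent.* By (11), $\rho_{k-m}\le\rho_k+mh$ for $0\le m\le k-l$. Let $q\ge0$ be least with $\rho_k+qh\ge1-h$. Then $\rho_k+qh\le1$, and $q<k-l$ because $\rho_l\ge1$. Hence
$$\rho_{l+1}\cdots\rho_k\le\prod_{m=0}^q(\rho_k+mh)\le\frac{E(1)}{E(\rho_k-h)} .$$

*The last step.* Since $v_k\ge w_k/h$, (10) gives
$$0<w_k-v_k\rho_k\le(1-\epsilon_j/h)(h-\rho_k).$$
Write $\rho_k=\theta h$, with $0<\theta<1$. Then
$$\frac{h-\rho_k}{E(\rho_k-h)}=h\,\frac{\theta(1-\theta)h^{1-\theta}}{\Gamma(1+\theta)}\le\frac{0.1822}{0.8856}\,h .$$
Here we used $\theta(1-\theta)2^{\theta-1}\le2^{-5/2}\exp((\log2)^2/16)$ and $\Gamma\ge0.8856$. Finally, $(1-x)\exp(5x/4)\le1.028$ for all $x$. Inserting these bounds in (9) gives
$$\tau\le0.23\,h\,\rho_1\cdots\rho_{j-1}E(\rho_j).\tag{12}$$

*The initial steps.* Put $B=\min\{2\mu,\mu+0.7\}\in[h,1.7]$. Define $\hat y_1=\alpha+\mu$ and $\hat\rho_1=\hat y_1+\gamma=2+B-h$. For $n<j$ let
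$$\hat v_n=\hat y_n/\hat\rho_n,\qquad\hat y_{n+1}=\alpha+\hat y_n-\hat v_n,\qquad\hat\rho_{n+1}=2-h+\hat v_n(\hat\rho_n-2).$$
The last two expressions increase with $\hat y_n\geq0$ and with $\hat\rho_n\ge2$. By (1)–(3), therefore, $y_n\le\hat y_n$ and $\rho_n\le\hat\rho_n$ for $n\le j$.

The recursion implies $1-\hat v_{n+1}=(1-\hat v_n)/\hat\rho_{n+1}$. For those terms that are defined, we obtain successively
$$\hat v_1\le0.541,\quad\hat\rho_2\le2.92,\quad\hat v_2\le0.843,\quad\hat\rho_3\le2.776,\quad\hat v_3\le0.9435,\quad\hat\rho_4\le2.776,\quad\hat v_4\le0.98,$$
and $\hat v_n\le1$ thereafter. Thus $\hat v_n\le c_n/c_{n+1}$, where
$$(c_n)=(0.422,\ 0.78,\ 0.925,\ 0.98,\ 1,\ 1,\dots).$$
It follows that $c_{n+1}(\hat\rho_{n+1}-2)\le c_n(\hat\rho_n-2)-c_{n+1}h$.

Put $\xi=2+0.422B$ and $\xi_n=\xi-(n-1)h$. Since $\sum(1-c_n)<1$, summation gives
$$c_n(\rho_n-2)\le\xi_n-2\qquad(n\le j).$$
In particular $\rho_j\le\xi_j$, and for $n<j$,
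$$\rho_n\le\xi_n\exp\big(0.211B(c_n^{-1}-1)\big).$$
Using these bounds for $n\ge2$, together with $\xi_2\cdots\xi_{j-1}E(\xi_j)=E(\xi_2)$, we find
$$\rho_1\cdots\rho_{j-1}E(\rho_j)\le(2+B-h)\exp(0.081B)\,E(\xi_2).$$
This holds for $j=1$ as well, because $E(\rho_1)\le2E(2-h)$.

Now $E(\xi_2)=E(\xi)/\xi$. Apply Stirling's bound $\Gamma(1+x)\le\sqrt{2\pi x}\,x^x\exp(\frac1{12x}-x)$ at $x=\xi/h\ge4$. Then (12) becomes
$$\frac\tau\mu\le G(h,\mu):=0.59\sqrt{\frac h\xi}\;\frac{2+B-h}{\mu}\,\exp\Big(0.081B+\frac{\xi(\log\xi-1)}h\Big).$$

Since $\xi\le2.7174$, we have $\log\xi<1$. So $G$ increases with $h\le\frac12$. If $\mu\le\frac14$, we only enlarge the expression by replacing $B$ with $\frac12$ and $1/\mu$ with $2/h$. The result again increases with $h$, so it is at most $G(\frac12,\frac14)$.

It remains to bound $G(\frac12,\mu)$ for $\frac14\le\mu\le1$. This function is log-convex on each of $[\frac14,0.7]$ and $[0.7,1]$. Its values at $\frac14$, $0.7$ and $1$ are less than $0.938$, $0.938$ and $0.928$ respectively. Hence $\tau\le0.94\mu$. ∎

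**Proposition 11.** *We have $\liminf t_n\ge0$, and $(z_n)$ lies in a compact subset of the open half-plane.*

*Proof.* If $t_n<0$ for all large $n$, then $y_n$ is negative and increases by $\alpha+|v_n|$ at each step. So $\alpha=0$ and $t_n\to0$.

Otherwise consider a maximal negative block, indexed so that $t_0\ge0$, $t_1,\dots,t_q<0$ and $t_{q+1}\ge0$. Throughout the block $-1\le y_n<0$. By (3), $\rho_1\le3$, and $\rho_n\le2$ for $2\le n\le q$. By (2), $|t_{n+1}|\le|t_n|(\rho_n-1)$ for $1\le n<q$. Thus
$$2|t_1|\ge|t_2|\ge\dots\ge|t_q| .$$
If $|t_2|>|t_1|$, then
$$0<-d_1=|y_1|(1-2/\rho_1)-\alpha\le\tfrac13-\alpha .$$
In that event $\rho_1>2$, $\alpha<\frac13$ and $\rho_2\le\frac43$, so $|t_3|\le\frac23|t_1|$ if $q\ge3$.

Hence $|t_q|\le|t_1|$, unless $q=2$ and $t_2<t_1$. In that exceptional case $N_1>N_0$, so convexity gives $N_2>N_1>N(0)$, and then $y_3<\alpha$. By Lemma 10, the first term of the next negative block, if there is one, has modulus at most $0.97|t_1|$ in the ordinary case. In the exceptional case its modulus is at most $\alpha|t_2|\le\frac23|t_1|$. This proves that $\liminf t_n\ge0$.

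At a low index $n\geq1$ we have $y_{n+1}\le t_*/\min N+2$, and at a high index $y$ decreases. So $y_n\le C$ for some $C$. While $t_n\ge t_*+1$, the positive number $y_n$ drops by at least $v(t_*+1)-\alpha$ per step, so such runs have bounded length. Since $t_{n+1}\le CN(t_n)$, the sequence $(t_n)$ is bounded. Now apply (1). ∎

### 4.3 The limit set

*Proof of Theorem 3.* Let $\Omega$ be the set of cluster points of $(z_n)$. It is compact, $T\Omega=\Omega$, and $t\ge0$ on $\Omega$. We must show that $\Omega=\{z_*\}$. From here on, indices refer to two-sided orbits in $\Omega$. By (4), $\rho_n\le2$ on all of them.

Suppose all indices before some point are high, or all are low. Then $y_n$ is monotone there, so $w_n\to0$ and $z_n\to z_*$ as $n\to-\infty$. They cannot all be high, since then $Y_n<0$ and $d_n<0$, and $t_n$ would decrease from $t_*$. Thus every high run is preceded by a low index.

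Let $D$ be the maximum of $\max\{0,-Y\}$ on $\Omega$. If $D>0$, then $D=-Y_{k+1}$ for some high $k$, since low steps do not decrease $Y$. Let $t^\circ$ minimize $N$ on $[0,t_*]$, and put $N^\circ=N(t^\circ)$.

**Case A: $N\ge N^\circ$ on $\Omega$.** We apply a truncated form of the Lyapunov function of [2, 5], at low indices only. For $0\le x\le1/N^\circ$ define
$$\nu(x)=\max\{y\le\alpha:\|xf+ye\|\le1\},\qquad F(x)=\int_0^x\frac{\nu(s)(\alpha-\nu(s))}s\,ds .$$
The function $\nu$ is concave, nonincreasing and nonnegative, and it equals $\alpha$ on $[0,1/N(t_*)]$. Hence $(\alpha-\nu(x))/x$ is nondecreasing and is at most $-\nu'(x)$.

Put $V_n=F(x_n)+\frac12Y_n^2$. We claim that $V_{n+1}\le V_n$ for low $n$. Write $u=x_{n+1}$, $v=v_n$ and $\omega=\alpha-v$, so that $x_n=\rho_nu$. By (2) and (5),
$$V_{n+1}-V_n=\int_u^{x_n}\Big(\frac{\omega v}u-F'(x)\Big)dx-\frac{\omega^2}2 .\tag{13}$$

*(a) Suppose $\rho_n\le1$.* For $x\le u$ we have $\nu(x)\ge v$ and $(\alpha-\nu(x))/x\le\omega/u$. So $F'-\omega v/u\le-(\nu-v)\nu'$. The integral in (13) is therefore at most $\frac12(\nu(x_n)-v)^2\le\frac12\omega^2$.

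*(b) Suppose $\rho_n>1$ and $t_n<t^\circ$.* Apply (7) to $t_n,t^\circ$, noting that $\rho_n\le N_n/N^\circ$. We get $v(2\rho_n-1)\le\alpha$, that is, $v(\rho_n-1)\le\omega/2$. Since $F'\geq0$, this suffices.

*(c) Suppose $\rho_n>1$ and $t_n\ge t^\circ$.* Then $N_n>N_{n-1}\geq N^\circ$, so (C) gives $\nu(u)=v$ and $t_{n-1}<t_n$. The case $\omega=0$ is immediate, so divide $\alpha$, $v$, $\nu$ and $Y$ by $\omega$ and take $\omega=1$.

Put $b=\rho_n-1\in(0,1]$ and $\bar\nu(s)=\nu(u(1+s))$ for $0\le s\le b$. Then $\bar\nu$ is concave, $\bar\nu(0)=v$, and $0\le\bar\nu(s)\le v-s$. Because $\rho_{n-1}\le2$,
$$vb-1=Y_n\le v_{n-1}\le\bar\nu(b).$$
It is enough to prove
$$\frac{\bar\nu(s)\,(v+1-\bar\nu(s))}{1+s}\ge v-\frac s{b^2},\tag{14}$$
since the right side has integral $vb-\frac12$ over $[0,b]$.

If $vb\le1$, then $\bar\nu(s)\ge v(1-s/b)\ge v-s/b^2$, and (14) follows.

If $vb>1$, then $\bar\nu(s)\ge v-\lambda s$, where $\lambda=(v-vb+1)/b\ge b^{-2}$. The left side of (14) is concave in $\bar\nu$, so we need only test the values $v-s$ and $v-\lambda s$. The first is clear. For the second, the difference
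$$(v-\lambda s)(1+\lambda s)-(v-s/b^2)(1+s)$$
is $s$ times an affine function of $s$. That affine function equals $(v-1)(\lambda-1)+b^{-2}-1\ge0$ at $s=0$, and $(vb-1)(\lambda-b^{-2})\ge0$ at $s=b$. The claim is proved.

Now let $m$ be high and $m+1$ low. Since $N_m\ge N^\circ$, convexity gives $N_m\ge N(t_*)$. Hence $F(x_{m+1})=0$ and $y_{m+1}=t_{m+1}/N_m\le\alpha$, so $V_{m+1}\le D^2/2$. Along a low run with no beginning, $V_n\to0$ as $n\to-\infty$. Therefore
$$|Y_{n+1}|\le D\qquad\text{for every low }n.\tag{15}$$

Suppose that $D=-Y_{k+1}>0$ with $k$ high, and let $i$ be the preceding low index. By (15) and Lemma 8(ii), $N_{k-1}\le N_i$. Thus $N^\circ\le N_k<N_i$, and (C) forces $t_i<t^\circ$.

Put $r=N_i/N^\circ>1$, so that $\rho_i\le r$. By (7),
$$v_i(r^2-r+1)\le v_ir(2r-1)<\alpha(2-r).$$
Lemma 8(i) now gives the contradiction
$$D\le(\alpha+v_i(r-1))(r-1)<\alpha-v_ir\le\alpha-y_i\le D .$$
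So $D=0$. By (15), the first index $n$ of a high run would have $Y_{n+1}<0$. Hence all indices are low, $Y\equiv0$, and $\Omega=\{z_*\}$.

**Case B: $N<N^\circ$ somewhere on $\Omega$.** We rule this out by comparing extreme values, in the spirit of the arguments used for second order difference equations in [9].

Among the values of $t$ on $\Omega$, let $t_+$ minimize $N$, and let $t_-$ be the least. Write $N_\pm$ and $v_\pm$ for the corresponding values of $N$ and $v$. Then $t_-\le t_*<t_+$, and $N$ decreases on $[0,t_*]$.

Put $r=N_-/N_+$, and $r_i=N_i/N_+$ for low $i$. By (7), $1<r_i\le r<2$, and
$$v_i<v_+\frac{2-r_i}{r_i(2r_i-1)} .\tag{16}$$
Since $\rho_i\le r_i$, we have $y_{i+1}\le\bar y_i:=\alpha+v_i(r_i-1)$. For any $k$ in a high run following $i$, both cases of Lemma 8 give
$$-Y_{k+1}\le\bar y_i(r_i-1),\qquad\text{and so}\qquad v_k=y_k-Y_{k+1}\le\bar y_ir_i .\tag{17}$$

Take $t_k=t_+$ in the second inequality and eliminate $v_i$ with (16). The result is $v_+\le\alpha\Lambda(r_i)$, where
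$$\Lambda(x)=\frac{x(2x-1)}{x^2-x+1}=2-\frac{2-x}{x^2-x+1}.$$
This function increases on $[1,2]$, so
$$v_+\le\alpha\Lambda(r)\le2\alpha.\tag{18}$$

Next, (16) and the first inequality of (17) give, for some low $i$,
$$D\le\alpha(r_i-1)+v_+\Psi(r_i),\qquad\Psi(x)=(2-x)\frac{(x-1)^2}{x(2x-1)} .$$
The last fraction increases from $0$ to $\frac16$ on $[1,2]$, so $\Psi'\ge-\frac16$. As $v_+\le2\alpha$, we may replace $r_i$ by $r$ in this bound.

Finally, if $t_n=t_-$, then $v_-r=y_nN_{n-1}/N_+\ge y_n\ge\alpha-D$. With (16) this yields
$$v_+\frac{2-r}{2r-1}>v_-r\ge\alpha(2-r)-v_+\Psi(r).$$
Dividing by $2-r$ gives $v_+>\alpha\Lambda(r)$, contrary to (18). ∎

The proof used only (6), so it also covers many hyperplanes in spaces of large skewness.

**Corollary 12.** *In any real normed space, if $\|f+te\|=\|f-te\|$ for all $f\in\ker\phi$ and all $t$, then the conclusion of Theorem 3 holds. In particular, it holds in $\ell_p^2$, for every $1<p<\infty$, for secant lines parallel to an axis or a diagonal.*

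*Proof.* Here $N$ is even, so $N'v\geq0$ and $|N'-v|\le1<\sigma$. ∎

### 4.4 Closing Remarks

For $p_*'\le p\le p_*$, measuring distance in the $p$-norm confines the failures of the method to a single line, and it gives the projections in closed form. Outside that range the shape itself is an obstruction, since a feasible point can become a saddle. Within the $L^p$ scale, local stability for all hyperplanes thus already guarantees global convergence.

We have not determined where the iterates go once stability is lost. Nor have we treated affine subspaces of higher codimension. Their nearest point maps are in general nonlinear, and the reduction to a half-plane is no longer available.

## References

1. F.J. Aragón Artacho and J.M. Borwein, "Global convergence of a non-convex Douglas-Rachford iteration," *J. Global Optim.* **57** (2013), 753–769.
2. J. Benoist, "The Douglas-Rachford algorithm for the case of the sphere and the line," *J. Global Optim.* **63** (2015), 363–380.
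3. J.M. Borwein, S.B. Lindstrom, B. Sims, A. Schneider and M.P. Skerritt, "Dynamics of the Douglas-Rachford method for ellipses and $p$-spheres," *Set-Valued Var. Anal.* **26** (2018), 385–403; arXiv:1610.03975.
4. J.M. Borwein and B. Sims, "The Douglas-Rachford algorithm in the absence of convexity," in *Fixed-Point Algorithms for Inverse Problems in Science and Engineering*, Springer, 2011, 93–109.
5. M.N. Dao and M.K. Tam, "A Lyapunov-type approach to convergence of the Douglas-Rachford algorithm," arXiv:1706.04846.
6. J. Douglas and H.H. Rachford, "On the numerical solution of heat conduction problems in two and three space variables," *Trans. Amer. Math. Soc.* **82** (1956), 421–439.
7. S. Fitzpatrick and B. Reznick, "Skewness in Banach spaces," *Trans. Amer. Math. Soc.* **275** (1983), 587–597.
8. O. Giladi, "A remark on the convergence of the Douglas-Rachford iteration in a non-convex setting," arXiv:1609.08751.
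9. M.R.S. Kulenović and G. Ladas, *Dynamics of Second Order Rational Difference Equations*, Chapman & Hall/CRC, 2002.
10. S.B. Lindstrom and B. Sims, "Survey: Sixty years of Douglas-Rachford," arXiv:1809.07181.
11. P.L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.* **16** (1979), 964–979.
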